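# When Does an Adam-Type Algorithm Converge? A Necessary and Sufficient Condition and the Role of Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

An Adam-type algorithm combines momentum with a rule that turns past gradient magnitudes into stepsizes. Chen, Liu, Sun and Hong (2019) proved convergence on non-convex problems, for every momentum parameter, when the effective stepsizes oscillate little. We ask for which momentum parameters an arbitrary given rule converges.

For bounded gradients and bounded equicontinuous rules, we give a necessary and sufficient condition for convergence on all smooth problems. The condition is a coin-tossing test that involves no objective function. When gradient magnitudes are also bounded below, the test gives the worst-case rate of every rule up to constants. We deduce that the set of convergent momentum parameters is either all of $[0,1)$ or a set with $\sum(1-\beta)<\infty$, and that every such set occurs. For example, one rule with two steps of memory converges at rate $O(\log T/\sqrt T)$ for $\beta=0.9$ and fails for every other $\beta$.

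## 1 Introduction

Adaptive gradient methods move along an average of past stochastic gradients, with stepsizes computed from the same gradients. AdaGrad (Duchi et al., 2011), Adam (Kingma & Ba, 2015) and AMSGrad (Reddi et al., 2018) all have this form. The stepsizes are correlated with the noise, and Reddi et al. (2018) showed that Adam can fail as a result.

Chen et al. (2019) analyzed the whole class by allowing an arbitrary second-moment rule $h$. Their bound has two main terms. Term A is the sum of squared rescaled gradients, and Term B is the total variation of the effective stepsizes. The algorithm converges if both are negligible against the sum of the stepsizes. Their examples show that neither term can be dropped, but do not decide what happens to a given algorithm whose Term B is large. The later results we know are also sufficient conditions, or counterexamples for particular rules (Appendix A.1).

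Chen et al. also asked whether AMSGrad owes its convergence to its rule or to its momentum schedule, and showed that the rule is responsible. We ask the same question of every rule:

*For a fixed rule $h$, which subsets of $[0,1)$ can be the set of momentum parameters for which the algorithm converges?*

Answering it requires an exact convergence criterion.

**Contributions.**

- **(Exact rate)** We replace Term B by a quantity that bounds the worst-case error from above for every rule. It also bounds the error from below when gradient magnitudes stay away from zero (Theorem 3.1).
- **(Necessity and sufficiency)** We characterize the algorithms that converge on all problems (Theorem 3.2). An algorithm that fails on some non-convex problem already fails on a convex Huber function.
- **(Momentum)** We determine all possible sets of convergent momentum parameters. A rule converges for every parameter exactly when its stepsizes are asymptotically predictable any fixed number of steps ahead (Theorem 3.3).
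- **(Explicit form)** For all weighted averages of squared gradients, the rate is a formula in the weights (Corollary 3.1).

**Notations.** Absolute values, signs, powers, quotients and the product $\odot$ act coordinate-wise. We set $\operatorname{sign}0=1$ and $0^0=1$. The norm $\|\cdot\|$ is Euclidean, and $\asymp$ means equality up to constant factors.

## 2 Preliminaries and Adam-Type Algorithms

We minimize $f:\mathbb R^d\to\mathbb R$ using stochastic gradients $g_t$.

> **Algorithm 1. Generalized Adam**
>
> **S0.** Choose $x_1$ and set $m_0=0$. For $t=1,2,\dots$:
>
> **S1.** $m_t=\beta_tm_{t-1}+(1-\beta_t)g_t$
>
> **S2.** $\hat v_t=h_t(|g_1|,\dots,|g_t|)$
>
> **S3.** $x_{t+1}=x_t-\alpha_tm_t/\sqrt{\hat v_t}$

This is the scheme of Chen et al. (2019), except that the *rule* $h=(h_t)$ must ignore the signs of the gradients. All algorithms in their paper do so. The rule may couple the coordinates and may have unbounded memory.

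Write $u_t=1/\sqrt{\hat v_t}$, and let $\eta_t=\alpha_tu_t$ be the effective stepsize. The weight of $g_s$ in $m_t$ is $\pi_{t,s}=(1-\beta_s)\beta_{s+1}\cdots\beta_t$. Over the whole run, $g_t$ is therefore multiplied by
$$k_t=\sum_{i\ge0}\pi_{t+i,t}\,\eta_{t+i}.$$
This is the *net update factor* of Zhou et al. (2019).

Let $\mathcal B(h)$ be the set of $\beta\in[0,1)$ for which Algorithm 1 with $\beta_t\equiv\beta$ converges on all problems, in the sense of Section 3. Table 1 gives examples.

**Table 1.** Convergent momentum parameters for $\alpha_t=1/\sqrt t$, $|g_t|\le H$ and a stabilizer $\epsilon>0$.

| Rule | $\mathcal B(h)$ |
|---|---|
| AMSGrad, AdaFom (Chen et al., 2019) | $[0,1)$ |
| $\hat v_t=\epsilon+g_{t-1}^2$ | $\{0\}$ |
| $\hat v_t=\epsilon+\operatorname{median}(g_1^2,\dots,g_t^2)$ | $\emptyset$ |
| $u_t=1+(\lvert g_{t-1}\rvert-0.9\lvert g_t\rvert)/(4H)$ | $\{0.9\}$ |

## 3 Convergence Analysis for Generalized Adam

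Fix $d$, constants $L,\Delta,H>0$, and $\delta\in[0,H)$. A *problem* consists of $f$, $x_1$ and a law for $(g_t)_{t\ge1}$ satisfying A1–A3 below. Assumptions A4 and A5 concern the algorithm.

**Assumptions**

A1: $\nabla f$ is $L$-Lipschitz and $f(x_1)-\inf f\le\Delta$.

A2: $\delta\le|(g_t)_j|\le H$ for all $t,j$.

A3: $E[g_t\mid\mathcal F_{t-1}]=\nabla f(x_t)$, where $\mathcal F_t$ is generated by $g_1,\dots,g_t$.

A4: We have $1\ge\alpha_t\downarrow0$, $\sum_t\alpha_t=\infty$ and $0\le\beta_t\le\bar\beta<1$. The maps $h_t$ are Borel, and $0<\underline u\le(u_t)_j\le\bar u$ on all inputs allowed by A2.

A5: If $\delta=0$, the maps $h_t$ have a common modulus of continuity in the maximum norm.

The usual setting is $\delta=0$. With a stabilizer, rules built from averages, maxima or medians of squared gradients satisfy the conditions on $h$. A3 is the conditional form of unbiasedness, so the noise law may depend on the past. Proposition 3.1 treats independent samples.

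Define
$$\Gamma_T=\sum_{t=1}^T\alpha_t,\qquad A_T=1+\sum_{t=1}^T\alpha_t^2,\qquad S_T=\sum_{t=1}^T\alpha_tE\|\nabla f(x_t)\|^2 .$$
Then $S_T/\Gamma_T$ is the expected squared gradient at an iterate drawn with probability proportional to $\alpha_t$. The algorithm *converges* on a problem if $S_T/\Gamma_T\to0$. By A4, $A_T=o(\Gamma_T)$.

Constants $c,C>0$ may depend on the parameters in A1–A4, including $d$ and $(\alpha_t)$. They do not depend on $T$, on the problem, or on the tree introduced next.

**The coin-tossing test.** Let $\xi_1,\xi_2,\dots$ be independent fair signs. A *tree* $r$ is a sequence of maps $r_t:\{\pm1\}^t\to[\delta,H]^d$. Give the rule the input $r_t(\xi_1,\dots,\xi_t)$ in place of $|g_t|$. Then $u_t,\eta_t,k_t$ become functions of the coins. Put
$$D_tX=E[\xi_tX\mid\xi_1,\dots,\xi_{t-1}],\qquad \iota_t=\|D_tk_t\|_1 .$$
Thus $\iota_t$ measures how much the randomness at time $t$ influences the total weight of $g_t$.

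Divide time into consecutive windows $W_1,W_2,\dots$, each as short as possible subject to $\sum_{t\in W_n}\alpha_t\ge1$. These sums are at most $2$. Let $N=N(T)$ be the number of windows contained in $\{1,\dots,T\}$, and define
$$J_n=\sum_{t\in W_n}\iota_t,\qquad I_T(r)=E\sum_{t=1}^T\iota_t,\qquad Q_T(r)=E\sum_{n=1}^NJ_n^2 .$$
Since $\iota_t\le C\alpha_t$ and $N\le\Gamma_T$,
$$Q_T(r)\le CI_T(r),\qquad I_T(r)\le C+\sqrt{\Gamma_TQ_T(r)}. \tag{1}$$

Finally, let $\rho(x)=x^2/2$ for $|x|\le1$ and $\rho(x)=|x|-1/2$ otherwise. A *Huber problem* is a problem with $f(x)=\lambda\sum_j\rho((x)_j)$ for some $\lambda>0$.

**Theorem 3.1.** *Assume A4. The following bounds hold for all $T$, with trees and problems that do not depend on $T$.*

*(a) For every problem there is a random tree $r$ with $S_T\le C(A_T+E\,Q_T(r))$.*

*(b) If $\delta>0$, then for every tree $r$ there is a Huber problem with $Q_T(r)\le C(A_T+S_T)$.*

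*(c) If $\delta>0$, there is a Huber problem with $A_T\le C(1+S_T)$.*

*Consequently, for $\delta>0$ and every rule,*
$$1+\sup_{\rm problems}S_T\ \asymp\ A_T+\sup_rQ_T(r). \tag{2}$$

**Proof:** See Appendix A.2. ∎

The remaining results allow $\delta=0$.

**Theorem 3.2.** *Under A4 and A5, the following are equivalent.*

*(i) Algorithm 1 converges on every problem.*

*(ii) It converges on every Huber problem.*

*(iii) $I_T(r)=o(\Gamma_T)$ for every tree $r$.*

**Proof:** See Appendix A.3. ∎

### 3.1 Explanation of the condition

- **(Relation to Terms A and B)** The quantity $A_T$ plays the role of Term A. For $t\ge2$ we have $D_t\eta_{t-1}=0$, so $E\iota_t\le\sum_i\bar\beta^{\,i}E\|\eta_{t+i}-\eta_{t-1}\|_1$. The triangle inequality gives
$$I_T(r)\le C\Big(1+E\sum_{t=2}^T\|\eta_t-\eta_{t-1}\|_1\Big).$$
Hence $Q_T$ is at most a constant times one plus Term B. It is bounded when the effective stepsizes are non-increasing.

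- **(Why the condition is necessary)** The magnitudes of the gradients fix all the stepsizes, and the signs remain free. If the weight of $g_t$ depends on a coin, the signs can be tilted according to that coin. The gradient stays unbiased while the update acquires a drift.

The oracle in this construction remembers its past coins. For coordinate-wise rules, the iterate can store them.

**Proposition 3.1.** *Assume A4 and A5 with $\delta=0$, and suppose the same scalar rule is applied to each coordinate. Then condition (iii) does not depend on $d$. If it fails, Algorithm 1 fails on a problem with a convex objective $f=E_\theta f(\cdot\,;\theta)$ on $\mathbb R^3$, where $g_t=\nabla f(x_t;\theta_t)$ and the $\theta_t$ are i.i.d.*

**Proof:** See Appendix A.3. ∎

As in A1, only $f$ is required to have a Lipschitz gradient. The sample functions in this example are continuously differentiable.

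### 3.2 The set of convergent momentum parameters

Call a rule *asymptotically predictable* if, for every tree and every fixed $\ell\ge1$,
$$\sum_{t=\ell+1}^TE\big\|\eta_t-E[\eta_t\mid\xi_1,\dots,\xi_{t-\ell}]\big\|_1=o(\Gamma_T). \tag{3}$$
A small Term B says that one particular forecast of $\eta_t$, namely $\eta_{t-\ell}$, is accurate. Condition (3) allows any forecast.

**Theorem 3.3.** *Fix $(\alpha_t)$ as in A4, and consider rules satisfying A4 and A5.*

*(a) If $h$ is asymptotically predictable, then $\mathcal B(h)=[0,1)$.*

*(b) Otherwise $\sum_{\beta\in\mathcal B(h)}(1-\beta)<\infty$. In particular, $\mathcal B(h)$ has no accumulation point in $[0,1)$.*

*(c) Every $B\subset[0,1)$ with $\sum_{\beta\in B}(1-\beta)<\infty$ equals $\mathcal B(h)$ for some coordinate-wise rule $h$. For this rule and each $\beta\in B$, all problems satisfy $S_T\le CA_T$.*

*(d) If $\beta_t\to\beta$, then Algorithm 1 converges on every problem if and only if $\beta\in\mathcal B(h)$.*

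**Proof:** See Appendix A.4. ∎

Convergence for all $\beta$ in any interval of positive length therefore implies convergence for every $\beta<1$. On the other hand, convergence for finitely many values guarantees nothing about any other value. By (d), a guarantee for diminishing momentum establishes exactly that $0\in\mathcal B(h)$.

### 3.3 Convergence of specific rules

**Corollary 3.1.** *Assume A4 with $\delta=0$ and $\beta_t\equiv\beta$. Let*
$$\hat v_t=\epsilon+\sum_{s\le t}w_{t,s}\,g_s^2,\qquad \epsilon>0,\quad w_{t,s}\ge0,\quad\sum_sw_{t,s}\le1,$$
*with deterministic weights. Let $\omega_t=\sum_{s\le t}\pi_{t,s}w_{t,s}$ be the overlap of the first-moment and second-moment weights. Then*
$$1+\sup_{\rm problems}S_T\ \asymp\ A_T+\sum_{n=1}^N\Big(\sum_{t\in W_n}\alpha_t\omega_t\Big)^2,$$
*with constants that may also depend on $\epsilon$. The algorithm converges on every problem if and only if $\sum_{t\le T}\alpha_t\omega_t=o(\Gamma_T)$.*

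**Proof:** See Appendix A.5. ∎

**A logarithmic delay suffices.** Let $\alpha_t=1/\sqrt t$, $0<\beta<1$ and $p>0$. Take $\hat v_t=\epsilon+g_{t-\ell_t}^2$, where $\ell_t=\lceil p\log t/\log(1/\beta)\rceil$ and $g_s=0$ for $s\le0$. Then $\omega_t\asymp t^{-p}$ for large $t$, so the worst-case rate is
$$\Theta\big(\log T/\sqrt T+T^{-2p}\big).$$
For $p\ge1/4$ this is the rate of AMSGrad. Yet Term B has order $\Gamma_T$ whenever the magnitudes are i.i.d. and non-constant, so a bound through Term B does not even give convergence.

**Long memory does not suffice.** AdaFom uses the mean of all past squared gradients. Replace this mean by the median, and for odd $t$ put
$$r_t=(3+\xi_t)H/4,\qquad r_{t+1}=(3-\xi_t)H/4$$
in each coordinate. The median is deterministic at even times and equals $r_t^2$ at odd times. So $\iota_t\ge c\alpha_t$ for odd $t$, and Theorem 3.2 gives $\mathcal B(h)=\emptyset$.

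## 4 Conclusion and Discussion

Convergence of an Adam-type algorithm is decided by how much each gradient can influence its own total weight. This influence is analytic in the momentum parameter, so a rule works either for all parameters or for a sparse set.

The results have three limitations. First, the lower bounds concern the randomized output $S_T/\Gamma_T$, and not the best iterate. Second, for $\delta=0$ the convergence criterion is exact, but we prove matching rates only in special cases such as Corollary 3.1. Third, we do not cover unbounded gradients, unbounded $u_t$, rules that use signs, or schedules with $\beta_t\to1$.

## Appendix

### A.1 Related Work

*Sufficient conditions.* Zou et al. (2019) study exponential averages with parameters $\beta_{2,t}$, under weaker moment assumptions than ours. Their main condition is $\sum_{t\le T}\alpha_t\sqrt{1-\beta_{2,t}}=o(T\alpha_T)$. In our model, the exact condition of Corollary 3.1 becomes $\sum_{t\le T}\alpha_t(1-\beta_{2,t})=o(\Gamma_T)$. Défossez et al. (2022) and Zhang et al. (2022) analyze Adam with $\beta_2$ near one. Guo et al. (2021) treat arbitrary bounded rules by taking the momentum parameter towards one.

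*Counterexamples.* Following Reddi et al. (2018), Heilman & Mohanty (2026) give periodic online counterexamples. Zhang et al. (2026) give online and stochastic counterexamples for exponential averages and decaying maxima. Their positive non-convex result uses the total variation of the stepsizes.

*Decorrelation.* The closest idea is due to Zhou et al. (2019). They introduced $k_t$, argued that its correlation with $g_t$ causes non-convergence, and proposed delaying the second moment. Their formal results concern specific counterexamples and, without momentum, second moments independent of the current gradient. Taniguchi et al. (2024) remove the correlation by normalizing before momentum is applied. Theorem 3.2 turns the decorrelation principle into an equivalence.

*Tools.* Trees and the symmetrization in Lemma A.3 come from sequential Rademacher complexity (Rakhlin et al., 2015). Restricting to a tangent disc to count zeros on a radius is a classical argument; see Shapiro & Shields (1962). Smoothing a Blaschke product by a power of $1-z$ is also standard.

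### A.2 Proof of the rate bounds

#### A.2.1 Auxiliary lemmas

By A4,
$$(1-\bar\beta)\underline u\,\alpha_t\le(k_t)_j\le\bar u\,\alpha_t/(1-\bar\beta). \tag{4}$$
The first lemma modifies the auxiliary sequence of Chen et al. (2019). The new sequence depends on future stepsizes, and its recursion has no oscillation term.

**Lemma A.1.** *Let $z_t=x_t-\frac{\beta_t}{1-\beta_t}k_t\odot m_{t-1}$. Then*
$$z_1=x_1,\qquad\|z_t-x_t\|\le C\alpha_t,\qquad z_{t+1}=z_t-k_t\odot g_t .$$

**Proof.** The first two claims follow from $m_0=0$, $\|m_t\|_\infty\le H$ and (4). The vectors $K_t=k_t/(1-\beta_t)$ satisfy $K_t=\eta_t+\beta_{t+1}K_{t+1}$. Hence
$$z_{t+1}-z_t=-K_t\odot m_t+\beta_tK_t\odot m_{t-1}=-(1-\beta_t)K_t\odot g_t .$$
**Q.E.D.**

**Lemma A.2.** *Let $(\mathcal G_t)$ be a filtration and $e_t=\sum_{i\ge0}e_{t,i}$. Suppose that $e_{t,i}$ is $\mathcal G_{t+i}$-measurable, $E[e_{t,i}\mid\mathcal G_{t-1}]=0$ and $\|e_{t,i}\|\le C\bar\beta^{\,i}\alpha_t$. For a finite interval $W$, let $M$ be the maximum of $\|\sum_{t\in V}e_t\|$ over subintervals $V\subset W$. Then $EM^2\le C\sum_{t\in W}\alpha_t^2$.*

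**Proof.** Fix $i$. Along each residue class of $t$ modulo $i+1$, the $e_{t,i}$ are martingale differences. By Doob's inequality, their maximal interval sum has $L^2$ norm at most $C\bar\beta^{\,i}(\sum_W\alpha_t^2)^{1/2}$. Add these bounds over the classes and over $i$, using $\sum_i(i+1)\bar\beta^{\,i}<\infty$. **Q.E.D.**

**Lemma A.3.** *Given a problem, put*
$$\zeta_t=g_t-\nabla f(x_t),\qquad b_t=E[k_t\odot\zeta_t\mid\mathcal F_{t-1}],\qquad B_n=\sum_{t\in W_n}\|b_t\| .$$
*There is a random tree $r$ such that $\sum_{n\le N}EB_n^2\le16H^2E\,Q_T(r)$ for all $T$.*

**Proof.** Represent the law of the gradients as $g_t=\Lambda_t(g_1,\dots,g_{t-1},U_t)$. Here the $U_t$ are i.i.d. uniform, and $\Lambda_t$ is Borel with values satisfying A2.

Attach an independent uniform variable $U_a$ to each nonempty finite word $a$ in $\{\pm1\}$. For $a$ of length $t$, define recursively
$$G_a=\Lambda_t(G_{a_1},G_{a_1a_2},\dots,G_{a_1\cdots a_{t-1}},U_a),\qquad r_t(a)=|G_a| .$$
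Draw the coins independently of these variables, and set
$$g_t=G_{\xi_1\cdots\xi_t},\qquad g_t'=G_{\xi_1\cdots\xi_{t-1}(-\xi_t)} .$$
The uniform variables on the selected path and at its siblings are i.i.d. So $(g_t)$ has the original law, and $E[g_t'\mid g_1,g_2,\dots]=\nabla f(x_t)$. Since $k_t$ is a function of $(g_s)_{s\ge1}$,
$$b_t=E[k_t\odot(g_t-g_t')\mid\mathcal F_{t-1}] .$$

Let $\mathcal H_{t-1}\supset\mathcal F_{t-1}$ be generated by all the $U_a$ and by $\xi_1,\dots,\xi_{t-1}$. Then $g_t-g_t'$ is $\xi_t$ times an $\mathcal H_{t-1}$-measurable vector with entries bounded by $2H$. Also, $E[\xi_tk_t\mid\mathcal H_{t-1}]$ is $D_tk_t$ computed on the tree $r$. Conditioning first on $\mathcal H_{t-1}$ gives
$$\|b_t\|\le2Hp_t,\qquad p_t:=E[\iota_t\mid\mathcal F_{t-1}] .$$

We finish with the usual proof of the dual Doob inequality. With $P=\sum_{t\in W_n}p_t$ and all indices in $W_n$,
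$$EP^2\le2E\sum_tp_t\sum_{s\le t}p_s=2E\sum_t\iota_t\sum_{s\le t}p_s\le2E[J_nP].$$
Cauchy–Schwarz gives $EP^2\le4EJ_n^2$. Sum over $n$. **Q.E.D.**

#### A.2.2 Proof of Theorem 3.1

**Part (a).** Smoothness and Lemma A.1 give
$$f(z_{t+1})\le f(z_t)-\langle\nabla f(x_t),k_t\odot g_t\rangle+C\alpha_t^2 .$$
Write $g_t=\nabla f(x_t)+\zeta_t$, sum, take expectations and use (4). The indices after the last complete window have total stepsize below one, so their bias terms contribute at most $C$. With $X_n=\max_{t\in W_n}\|\nabla f(x_t)\|$, we obtain
$$cS_T\le CA_T+\sum_{n\le N}E[X_nB_n]. \tag{5}$$

Let $Y_n=\sum_{t\in W_n}\alpha_t\|\nabla f(x_t)\|^2$. Some $t\in W_n$ has $\|\nabla f(x_t)\|\le\sqrt{Y_n}$, so
$$X_n\le\sqrt{Y_n}+L\max_{s,t\in W_n}\|x_t-x_s\| .$$
To bound the displacement, write
$$z_t-z_{t+1}=k_t\odot\nabla f(x_t)+b_t+e_t,\qquad e_t=k_t\odot\zeta_t-b_t .$$
Lemma A.2 applies to $e_t$, with $e_{t,i}$ equal to $\pi_{t+i,t}\,\eta_{t+i}\odot\zeta_t$ minus its conditional mean given $\mathcal F_{t-1}$. Let $M_n$ be the corresponding maximum on $W_n$. By Cauchy–Schwarz, $\sum_{W_n}\|k_t\odot\nabla f(x_t)\|\le C\sqrt{Y_n}$. Therefore
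$$X_n\le C\Big(\sqrt{Y_n}+B_n+M_n+\max_{W_n}\alpha_t\Big),$$
and hence
$$\sum_{n\le N}EX_n^2\le C\Big(S_T+A_T+\sum_{n\le N}EB_n^2\Big).$$
In (5), use $X_nB_n\le\gamma X_n^2+B_n^2/(4\gamma)$, with a constant $\gamma$ small enough to absorb $S_T$ into the left side. Lemma A.3 completes the proof.

**Part (b).** Take the Huber objective with $\lambda=\min\{\delta/2,L\}$, and let $x_1=0$. Put $\sigma_t=\operatorname{sign}(D_tk_t)$, which depends only on $\xi_1,\dots,\xi_{t-1}$, and
$$\mu_t=\nabla f(x_t)-\lambda\xi_t\sigma_t .$$
Using fresh independent randomness, draw
$$(g_t)_j=\pm(r_t)_j\quad\text{with probabilities}\quad\tfrac12\big(1\pm(\mu_t)_j/(r_t)_j\big). \tag{6}$$
This is well defined because $|(\mu_t)_j|\le2\lambda\le\delta$. Averaging over $\xi_t$ gives A3. Since $|g_t|=r_t$, the run has the same stepsizes as the coin-tossing test.

Fix a coordinate and omit its index. With $\nu_t=g_t-\mu_t$, Lemma A.1 reads
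$$z_{t+1}-z_t=\lambda|D_tk_t|-k_t\lambda\rho'(x_t)+\big[\lambda\sigma_t(\xi_tk_t-D_tk_t)-k_t\nu_t\big]. \tag{7}$$
Lemma A.2 applies to each term in the bracket. For the first, use the coin filtration and expand $k_t$ as before. The second is a martingale difference for the filtration generated by *all* the coins and $g_1,\dots,g_t$.

For $2\le n\le N-1$, let $V=W_{n-1}\cup W_n\cup W_{n+1}$ and $Y=\sum_V\alpha_t\rho'(x_t)^2$. Let $M$ be the largest absolute interval sum of the bracket in $V$. We claim that
$$\sum_{t\in W_n}|D_tk_t|\le C\Big(\sqrt Y+M+\max_V\alpha_t\Big). \tag{8}$$
If $Y\ge1$, this holds because the left side is at most $C$. If $Y<1$, choose $s\in W_{n-1}$ and $s'\in W_{n+1}$ at which $|\rho'(x_t)|\le\sqrt Y$. Both points lie in the quadratic part of $\rho$, so $|x_s|,|x_{s'}|\le\sqrt Y$. Sum (7) from $s$ to $s'-1$ and discard the nonnegative terms $|D_tk_t|$ outside $W_n$. Lemma A.1 and $\sum_Vk_t|\rho'(x_t)|\le C\sqrt Y$ then give (8).

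Square (8), take expectations, and sum over $n$ and over the coordinates. Each window occurs at most three times, and $J_1,J_N\le C$. This gives $Q_T(r)\le C(A_T+S_T)$.

**Part (c).** Use the same objective and (6), now with $(r_t)_j=H$ and $\mu_t=\nabla f(x_t)$. Then $k_t$ is deterministic and $z_t$ is $\mathcal F_{t-1}$-measurable. Work in one coordinate, and let $y_t=|\rho'(x_t)|=\min\{|x_t|,1\}$. We have
$$|\sin z_t|\le y_t+C\alpha_t,\qquad\cos z_t\ge1-2y_t^2-C\alpha_t .$$
Taylor's formula, (4) and $\alpha_t^2y_t\le\alpha_ty_t^2+\alpha_t^3$ give
$$\begin{aligned}E[\cos z_t-\cos z_{t+1}\mid\mathcal F_{t-1}]&\ge-k_t\lambda\rho'(x_t)\sin z_t+\tfrac12k_t^2H^2\cos z_t-C\alpha_t^3\\&\ge c\alpha_t^2-C\alpha_ty_t^2-C\alpha_t^3 .\end{aligned}$$
Summing yields $c\sum_{t\le T}\alpha_t^2\le2+CS_T+C\sum_{t\le T}\alpha_t^3$. Since $\alpha_t\to0$, the last sum can be absorbed at the cost of a constant.

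Parts (a)–(c) together give (2). **Q.E.D.**

### A.3 Proofs of Theorem 3.2 and Proposition 3.1

**Proof of Theorem 3.2.** Assume (iii). By (1), $Q_T(r)/\Gamma_T$ is uniformly bounded and tends to zero for each tree. Dominated convergence and Theorem 3.1(a) give (i). Clearly (i) implies (ii).

Now suppose that $\limsup_TI_T(r)/\Gamma_T>0$ for some tree. If $\delta=0$, replace every entry of $r_t$ by its maximum with a small $\delta'>0$. By A4 and A5, this changes each $u_t$ by an amount that tends to zero with $\delta'$, uniformly in $t$ and in the coins. The same is then true of $I_T/\Gamma_T$.

We may therefore assume that the tree is bounded away from zero. By (1), $Q_T(r)\ne o(\Gamma_T)$. Theorem 3.1(b) gives a Huber problem with $S_T\ne o(\Gamma_T)$, so (ii) fails. **Q.E.D.**

**Proof of Proposition 3.1.** For a coordinate-wise rule, $I_T$ is a sum over scalar trees. This proves the first claim. If (iii) fails, the preceding proof gives a scalar tree for which the oracle (6) prevents convergence on $\lambda\rho$.

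Use coordinates $(x,y,\tau)$, start at the origin, and set
$$f(x,y,\tau)=\lambda\rho(x)+\lambda'\log(1+e^{-\tau}),\qquad\lambda'=\min\{H,L,\Delta\}.$$
The sample is $\theta_t=(\xi_t,U_t)$, where $U_t$ is uniform and supplies the randomness in (6). Let the $x$-gradient be (6) and the $\tau$-gradient be exact. Let the $y$-gradient be $Hq^t\xi_t$, where $q=(1-\bar\beta)^2\underline u/(3\bar u)$. Then A1–A3 hold, and the algorithm fails in the first coordinate. It remains to show that this oracle is a function of the current point and sample.

*The third coordinate records the time.* The sequence $\tau_t$ is deterministic and strictly increasing. It tends to infinity: otherwise its gradient would stay below a negative constant, contradicting $\sum\alpha_t=\infty$.

*The second coordinate records the coins.* Its stepsizes are deterministic, and
$$y_t=-H\sum_{s<t}\kappa_{s,t}\,q^s\xi_s,\qquad\kappa_{s,t}=\sum_{l=s}^{t-1}\pi_{l,s}(\eta_l)_2 .$$
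The number $\kappa_{s,t}$ obeys the bounds (4) at index $s$. By the choice of $q$, we get $\kappa_{s,t}q^s>\sum_{s<l<t}\kappa_{l,t}q^l$. So $t$ and $y_t$ determine $\xi_1,\dots,\xi_{t-1}$.

At each reachable point $p$, the oracle therefore has the form $\nabla f(p)+\zeta(p;\theta)$ with $E_\theta\zeta(p;\theta)=0$. Finitely many points are reachable at each time and $\tau_t\to\infty$, so the reachable set is closed and discrete. Choose smooth cutoffs $\chi_p$, equal to one near $p$, with disjoint and locally finite supports. Then
$$f(X;\theta)=f(X)+\sum_p\chi_p(X)\langle\zeta(p;\theta),X-p\rangle$$
has mean $f$ and produces the required gradients. **Q.E.D.**

### A.4 Proof of Theorem 3.3

We use two classical facts (Rudin, 1987, Chapter 15).

- The zeros $w_n$ of a nonzero bounded analytic function on the unit disc satisfy $\sum(1-|w_n|)<\infty$.
- If $B\subset[0,1)$ and $\sum_B(1-\beta)<\infty$, then the Blaschke product $\prod_{\beta\in B}\frac{\beta-z}{1-\beta z}$ converges locally uniformly on the disc, is bounded by one, and has zero set $B$.

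**Part (d).** For a tree, define
$$\varphi_t(z)=\sum_{i\ge0}z^iD_tu_{t+i},\qquad|z|<1 .$$
This function does not depend on the momentum schedule. Consider
$$D_tk_t=\sum_i\pi_{t+i,t}\,\alpha_{t+i}\,D_tu_{t+i}.$$
Replacing $\alpha_{t+i}$ by $\alpha_t$ makes an error whose sum over all $t$ is at most $C\sum_ii\bar\beta^{\,i}$. If $\beta_t\to\beta$, replacing $\pi_{t+i,t}$ by $(1-\beta)\beta^i$ makes a further error $o(\alpha_t)$, by dominated convergence. Thus
$$I_T(r)=(1-\beta)\sum_{t\le T}\alpha_tE\|\varphi_t(\beta)\|_1+o(\Gamma_T). \tag{9}$$
If $\beta_t\equiv\beta$, the error is $O(1)$ uniformly over trees. Part (d) follows from (9) and Theorem 3.2.

**Part (a).** We have
$$\eta_t-E[\eta_t\mid\xi_1,\dots,\xi_{t-\ell}]=\sum_{s=t-\ell+1}^t\xi_sD_s\eta_t .$$
Applying $D_s$ shows that each summand has expected $\ell_1$ norm at most that of the left side. Shifting the index of $\alpha_t$ by a fixed lag changes the sums by $O(1)$. Hence (3) is equivalent to
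$$\sum_{t\le T}\alpha_tE\|D_tu_{t+i}\|_1=o(\Gamma_T)\quad\text{for every tree and every }i\ge0. \tag{10}$$
Since $\|D_tu_{t+i}\|_1\le d\bar u$, we may sum (10) against $\beta^i$ by dominated convergence. Then (9) gives $I_T(r)=o(\Gamma_T)$ for every $\beta<1$.

**Part (b).** Suppose (10) fails for some tree and some lag $i_0$. Define
$$c_i(T)=\frac1{\Gamma_T}\sum_{t\le T}\alpha_tE\big\langle\operatorname{sign}(D_tu_{t+i_0}),D_tu_{t+i}\big\rangle .$$
These numbers are bounded by $d\bar u$. By a diagonal argument, there is a sequence of horizons along which every $c_i(T)$ has a limit $c_i$, and $c_{i_0}>0$. So $\Psi(z)=\sum_ic_iz^i$ is analytic and nonzero on the unit disc, with
$$|\Psi(z)|\le2d\bar u/(1-|z|^2).$$
For $\beta\in\mathcal B(h)$, Theorem 3.2 and (9) give
$$|\Psi(\beta)|\le\limsup_T\frac1{\Gamma_T}\sum_{t\le T}\alpha_tE\|\varphi_t(\beta)\|_1=0 .$$

If $|w|<1$ and $z=(1+3w)/4$, then
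$$1-|z|^2\ge\tfrac38(1-\operatorname{Re}w)\ge\tfrac3{16}|1-w|^2 .$$
Hence $(1-w)^2\Psi((1+3w)/4)$ is nonzero, bounded and analytic on the unit disc. Each $\beta\in\mathcal B(h)$ gives a zero $w=(4\beta-1)/3$, and $1-|w|\ge\frac23(1-\beta)$. The first classical fact proves (b).

**Part (c).** Let $P$ be the Blaschke product of $B$, and let $\Psi(z)=(1-z)^2P(z)=\sum_ic_iz^i$. The coefficients are real. On the disc,
$$|1-z|\le|1-\beta z|+(1-\beta)\le2|1-\beta z|,$$
so
$$|1-z|^2|P'(z)|\le\sum_{\beta\in B}\frac{(1-\beta^2)|1-z|^2}{|1-\beta z|^2}\le8\sum_{\beta\in B}(1-\beta).$$
Thus $\Psi'$ is bounded. Parseval's identity gives $\sum i^2c_i^2<\infty$, and hence $\sum|c_i|<\infty$. Rescale $\Psi$ so that $\sum|c_i|\le1/2$, and define the rule by
$$u_t=1+\frac1H\sum_{i=0}^{t-1}c_i\,|g_{t-i}| .$$
It takes values in $[1/2,3/2]^d$ and is Lipschitz uniformly in $t$, so A4 and A5 hold.

On any tree, $D_tr_s=0$ for $s<t$. The convolution therefore factors:
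$$\varphi_t(z)=\frac{\Psi(z)}H\sum_{l\ge0}z^lD_tr_{t+l}.$$
If $\beta\in B$, then $\varphi_t(\beta)=0$ on every tree. By (9) and (1), $\sup_rQ_T(r)\le C$, and Theorem 3.1(a) gives $S_T\le CA_T$.

If $\beta\notin B$, let every entry of $r_t$ be $H$ when $\xi_t=1$ and $\delta$ otherwise. Every entry of $\varphi_t(\beta)$ then equals $\Psi(\beta)(H-\delta)/(2H)\ne0$, so $\beta\notin\mathcal B(h)$. **Q.E.D.**

The same argument with $\Psi(z)=(z-0.9)/4$ gives the last row of Table 1.

### A.5 Proof of Corollary 3.1

Put $p_s=\sum_{t\ge s}\alpha_t\pi_{t,s}w_{t,s}\le\alpha_s$, and define
$$P_n=\sum_{s\in W_n}p_s,\qquad R_n=\sum_{t\in W_n}\alpha_t\omega_t,\qquad a_n=\max_{t\in W_n}\alpha_t .$$
The sums $P_n$ and $R_n$ differ only through pairs $s<t$ with exactly one member in $W_n$. At most $2i$ such pairs have $t-s=i$, and each contributes at most $a_n\beta^i$. So $|P_n-R_n|\le Ca_n$.

*Upper bound.* On any tree, changing $\xi_s$ affects only the inputs at times $l\ge s$. It therefore changes $u_t$ by at most $C\sum_{l=s}^tw_{t,l}$. Using $\pi_{t,s}=\beta^{l-s}\pi_{t,l}$, we get
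$$\iota_s\le C\sum_{l\ge s}\beta^{l-s}p_l .$$
Summing over a window gives $J_n\le C(R_n+a_n)$.

*Lower bound.* Take $r_t=(3+\xi_t)H/4$ in each coordinate. Changing $\xi_s$ from $-1$ to $1$ raises each entry of $\hat v_t$ by $\frac34H^2w_{t,s}$. It therefore lowers each entry of $u_t$ by at least $cw_{t,s}$. Hence $\iota_s\ge cp_s$, and $R_n\le C(J_n+a_n)$ on this tree.

Since $\sum_{n\le N}a_n^2\le A_T$, the rate follows from Theorem 3.1(a) with $\delta=0$, and from Theorem 3.1(b) and (c) with $\delta=H/2$.

By Theorem 3.2 and (1), the same two bounds show that convergence on all problems is equivalent to $\sum_{n\le N}R_n^2=o(\Gamma_T)$. As in (1), this is equivalent to $\sum_{t\le T}\alpha_t\omega_t=o(\Gamma_T)$. **Q.E.D.**
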